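\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defs}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}

\title{A Short Proof of Exact Sparse Representation Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In this note we give an elementary proof of the Exact Sparse Representation Recovery (ESRR) theorem of Carioni and Del Grande. The theorem says that, under a Metric Non-Degenerate Source Condition (MNDSC), Tikhonov regularization of a sparse signal with small parameter and noise has a unique minimizer, made of as many extreme points as the signal. Our proof consists of one inequality for the dual certificate, a concavity argument, the Krein--Milman theorem and an $n\times n$ linear system. It needs no duality theorem, no Choquet theory and no implicit function theorem, and it works under a weaker non-degeneracy condition. We then apply the result to signal demixing and to the Group BLASSO, where one hypothesis has to be corrected.
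\end{abstract}

\section{Introduction}

In \cite{CDG1,CDG2}, Carioni and Del Grande studied when the sparse structure of a signal survives regularization and noise. For a linear operator $K$ from a Banach space $X$ to a Hilbert space $Y$ and a convex regularizer $R$, they compare the problem
\begin{equation}\label{eq:P}
\inf_{u\in X}\ \frac12\|Ku-y_0-w\|^2+\lambda R(u) \tag{$\mathcal P_\lambda(y_0+w)$}
\end{equation}
with its noiseless limit
\begin{equation}\label{eq:Ph}
\inf_{u\in X:\,Ku=y_0} R(u). \tag{$\mathcal P_h(y_0)$}
\end{equation}
Suppose that \ref{eq:Ph} is solved by a non-degenerate combination $u_0$ of $n$ extreme points of the unit ball of $R$. Their theorem \cite[Theorem 4.1]{CDG2} states that, for small $\lambda$ and $\|w\|/\lambda$, the solution of \ref{eq:P} is unique and is a combination of $n$ nearby extreme points. This property is called \emph{Exact Sparse Representation Recovery} (ESRR).

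The model for this result is the theorem of Duval and Peyr\'e \cite{DP} for the total variation of measures. Quantitative and vector-valued versions are in \cite{PKP,GP}, and shallow neural networks are treated in \cite{DBC}. The only proof of the general theorem known to us is in \cite{CDG1}, which we cite by its arXiv version. That proof establishes Fenchel duality for both problems and uses a convergence theorem for Tikhonov minimizers to obtain convergence of the dual certificates. It then represents minimizers by measures through Choquet's theorem, and finally applies an implicit function theorem for maps that are not differentiable in all variables.

Here we avoid all four of these tools. First, a single inequality gives the convergence of the certificates, jointly in $\lambda$ and $w$, with no information on the convergence of minimizers. Second, we choose $n$ candidate points as local maximizers of the certificate, \emph{before} knowing whether they occur in a solution. The coefficients of every solution then satisfy the same linear system, whose matrix is close to the identity. This gives at once uniqueness, convergence of the coefficients, and the fact that every candidate occurs. The weak*-to-strong continuity of $K$ required in \cite[Assumption 2.5]{CDG1} is not needed.

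The plan of proving that the certificate converges, and then using concavity to leave one point in each neighbourhood, is due to \cite{DP}. Concavity along curves is the idea of \cite{CDG1}. Our inequality adapts the classical monotonicity argument for the selection of minimal-norm solutions \cite{Browder}, and is related to the Bregman estimates of \cite{BO}. Describing solutions through faces and extreme points is standard in representer theorems \cite{Boyer,BC}, and the linear system is an analogue of Fuchs' formula for the LASSO \cite{Fuchs}.

The proof uses only Sections \ref{sec:setting} and \ref{sec:mndsc} and is given in Section \ref{sec:esrr}. In the last two sections we revisit the applications of \cite{CDG2}.

\section{Convex regularized problems}\label{sec:setting}

Let $X$ be the dual of a separable Banach space $X_*$, and let $Y$ be a real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. The operator $K:X\to Y$ is linear and weak*-to-weak continuous, so that $\langle K_*p,u\rangle=(p,Ku)$ defines a map $K_*:Y\to X_*$. The regularizer $R:X\to[0,+\infty]$ is convex and positively $1$-homogeneous, with $R(0)=0$ and weak* compact sublevel sets. For $\lambda>0$ the objective of \ref{eq:P} then has weak* compact sublevel sets as well, so it has a minimizer.

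\subsection{Sparsity and extreme points}

Set $B=\{u\in X:R(u)\leqslant1\}$. Being compact, $B$ contains no half-line, so $R(u)>0$ for $u\neq0$. Moreover, $K(B)$ is weakly compact and therefore bounded.

Let $\cB\subset B$ be the weak* closure of the set of extreme points of $B$. We call its elements \emph{atoms}. We fix a metric $d_\cB$ inducing the weak* topology on the compact set $\cB$, and write $B_\varepsilon(v)=\{u\in\cB:d_\cB(u,v)\leqslant\varepsilon\}$. The only result on extreme points that our proof uses is the \emph{Krein--Milman theorem}: a weak* compact convex subset of $X$ is the weak* closed convex hull of its extreme points.

\section{The Metric Non-Degenerate Source Condition}\label{sec:mndsc}

\subsection{Certificates and optimality conditions}

Consider the closed convex set
\[
D=\{p\in Y:\ (p,Kv)\leqslant R(v)\ \text{ for all }v\in X\}.
\]
We say that $p$ \emph{certifies} $u$ if $p\in D$ and $(p,Ku)=R(u)$. By homogeneity, this is the same as $K_*p\in\partial R(u)$.

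Let $y_0=Ku_0$, and suppose that some vector certifies $u_0$. Since $(p,y_0)\leqslant R(u_0)$ on $D$, the solutions of the dual problem $\sup_{p\in D}(p,y_0)$ form the non-empty closed convex set
\[
S=\{p\in D:\ (p,y_0)=R(u_0)\}.
\]

\begin{defs}[Minimal-norm dual certificate]
Let $p_0$ be the projection of $0$ onto $S$. The minimal-norm dual certificate is $\eta_0=K_*p_0$.
\end{defs}

\noindent
By the characterization of projections,
\begin{equation}\label{eq:proj}
(q-p_0,p_0)\geqslant0\qquad\text{for all }q\in S.
\end{equation}

Next, for every $\lambda>0$ and $w\in Y$ there is a vector $p=p(\lambda,w)$ such that
\begin{equation}\label{eq:opt}
Ku=y_0+w-\lambda p\quad\text{and}\quad p\text{ certifies }u,\qquad\text{for \emph{every} solution $u$ of \ref{eq:P}.}
\end{equation}
Indeed, all solutions have the same image $Ku$ by strict convexity of $\|\cdot\|^2$, so the first identity defines $p$. If $R(v)<\infty$ and $t>0$, replacing $u$ by $u+tv$ increases the objective by at most
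\[
\lambda t\big(R(v)-(p,Kv)\big)+\tfrac12t^2\|Kv\|^2 .
\]
This quantity must be non-negative, and $t\downarrow0$ gives $p\in D$. For $v=u$ the same bound holds for $-1<t<0$, and $t\uparrow0$ gives $(p,Ku)\geqslant R(u)$. The dual certificate of \ref{eq:P} is $\tilde\eta_\lambda=K_*p$.

For $(\lambda,w)=(0,0)$ we understand \ref{eq:P}, as usual, to be \ref{eq:Ph}, and we put $p=p_0$. Then \eqref{eq:opt} remains true, because $Ku=y_0$ implies $R(u)\geqslant(p_0,Ku)=R(u_0)$.

\subsection{Non-degeneracy}

Following \cite{CDG2}, a combination of atoms $u_0=\sum_{i=1}^nc_0^iu_0^i$ with $Ku_0=y_0$ satisfies the MNDSC if:
\begin{enumerate}
\item[1)] some vector certifies $u_0$, that is, $\operatorname{Im}K_*\cap\partial R(u_0)\neq\emptyset$;
\item[2)] $\{v\in\cB:\langle\eta_0,v\rangle=1\}=\{u_0^1,\dots,u_0^n\}$;
\item[3)] there are $\varepsilon_0,\delta,M>0$ such that, for each $i$, any two distinct points of $B_{\varepsilon_0}(u_0^i)$ are the endpoints of a continuous curve $\gamma:[0,1]\to B_{\varepsilon_0}(u_0^i)$ for which $K\gamma$ is $C^2$ on $(0,1)$, with $\|(K\gamma)''\|\leqslant M$ and $(p_0,(K\gamma)'')<-\delta$ there.
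\end{enumerate}
Note that $(p_0,(K\gamma)'')=\frac{d^2}{dt^2}\langle\eta_0,\gamma(t)\rangle$. Only the ratio $\kappa=\delta/M$ will matter, so we work with the following consequence of 3):
\begin{enumerate}
\item[3$'$)] there are $\varepsilon_0,\kappa>0$ such that, for each $i$, any two distinct points of $B_{\varepsilon_0}(u_0^i)$ are the endpoints of a weak* continuous curve $\gamma:[0,1]\to B$ for which $K\gamma$ is $C^2$ on $(0,1)$, with
\[
(p_0,(K\gamma)''(t))<-\kappa\,\|(K\gamma)''(t)\|\qquad\text{for all }t\in(0,1).
\]
\end{enumerate}
The extra generality is needed in the applications; see Remark \ref{rem:isolated}.

\section{Exact sparse representation recovery}\label{sec:esrr}

For $\alpha,\lambda_0>0$, let $N_{\alpha,\lambda_0}$ be the set of pairs $(\lambda,w)$ with $0\leqslant\lambda\leqslant\lambda_0$ and $\|w\|\leqslant\alpha\lambda$. A finite positive Borel measure $\nu$ on $\cB$ has \emph{barycenter} $u$ if $\langle\xi,u\rangle=\int\langle\xi,v\rangle\,d\nu(v)$ for all $\xi\in X_*$.

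\begin{theorem}[ESRR]\label{thm:main}
Let $u_0=\sum_{i=1}^nc_0^iu_0^i$, where $c_0^i>0$, $u_0^i\in\cB\setminus\{0\}$, and $Ku_0^1,\dots,Ku_0^n$ are linearly independent. Assume the MNDSC, or only \textup{1), 2)} and \textup{3$'$)}. Then for every sufficiently small $\varepsilon>0$ there are $\alpha,\lambda_0>0$ with the following property. For each $(\lambda,w)\in N_{\alpha,\lambda_0}$, problem \ref{eq:P} has exactly one solution $\tilde u_\lambda$, and this solution has exactly one representation
\begin{equation}\label{eq:rep}
\tilde u_\lambda=\sum_{i=1}^n\tilde c_\lambda^i\tilde u_\lambda^i,\qquad
\tilde u_\lambda^i\in B_\varepsilon(u_0^i)\setminus\{0\},\quad\langle\tilde\eta_\lambda,\tilde u_\lambda^i\rangle=1,\quad\tilde c_\lambda^i>0,\quad|\tilde c_\lambda^i-c_0^i|\leqslant\varepsilon .
\end{equation}
Moreover, $\sum_i\tilde c^i_\lambda\delta_{\tilde u^i_\lambda}$ is the only positive measure on $\cB$ with barycenter $\tilde u_\lambda$ and mass $R(\tilde u_\lambda)$.
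\end{theorem}

\noindent
The last assertion is unique representability in the stronger sense of \cite[Definition 2.10]{CDG1}.

\begin{proof}
Fix $\varepsilon\in(0,\varepsilon_0]$ such that the compact balls $U_i=B_\varepsilon(u_0^i)$ are disjoint. If no pair $\alpha,\lambda_0$ worked, the conclusion would fail at every term of some sequence $(\lambda_k,w_k)\in N_{1/k,1/k}$. It therefore suffices to take any sequence $(\lambda_k,w_k)\in N_{1/k,1/k}$ and prove the conclusion for large $k$. We omit the index $k$, take $p$ from \eqref{eq:opt}, and write $\eta=K_*p$.

\medskip\noindent
\emph{Step 1: $p\to p_0$.}
We may assume $\lambda>0$, since otherwise $p=p_0$. A solution $u$ satisfies $(p_0,Ku)\leqslant R(u)=(p,Ku)$, that is, $(p-p_0,\,y_0+w-\lambda p)\geqslant0$. Dividing by $\lambda$ and rearranging,
\begin{equation}\label{eq:key}
\|p-p_0\|^2+\frac{(p_0-p,\,y_0)}{\lambda}\ \leqslant\ \Big(p-p_0,\ \frac w\lambda-p_0\Big).
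\end{equation}
The second term is non-negative because $p\in D$ and $p_0\in S$. Hence $\|p-p_0\|\leqslant\|w/\lambda-p_0\|$ is bounded, and then \eqref{eq:key} gives $(p_0-p,y_0)=O(\lambda)$. As $D$ is weakly closed, every subsequence has a further subsequence along which $p$ converges weakly to some $q\in S$. Since $w/\lambda\to0$, the right-hand side of \eqref{eq:key} tends along it to $-(q-p_0,p_0)$, which is non-positive by \eqref{eq:proj}. Thus $\|p-p_0\|\to0$.

\medskip\noindent
\emph{Step 2: the candidates.}
Let $v^i$ be a maximizer of $\langle\eta,\cdot\rangle$ on $U_i$. Since $K(B)$ is bounded, $\langle\eta,\cdot\rangle\to\langle\eta_0,\cdot\rangle$ uniformly on $\cB$. Every cluster point of $v^i$ therefore maximizes $\langle\eta_0,\cdot\rangle$ on $U_i$, so $v^i\to u_0^i$ by 2). We claim that, for large $k$,
\begin{equation}\label{eq:contact}
E:=\{v\in\cB:\langle\eta,v\rangle=1\}\subset\{v^1,\dots,v^n\}.
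\end{equation}
By 2) and compactness, $\langle\eta_0,\cdot\rangle$ is bounded away from $1$ on $\cB\setminus\bigcup_iU_i$, so eventually $E\subset\bigcup_iU_i$. Eventually also $\|p-p_0\|\leqslant\kappa$. Suppose then that $v\in E\cap U_i$ and $v\neq v^i$. Join $v$ to $v^i$ by a curve $\gamma$ as in 3$'$), and put $f(t)=(p,K\gamma(t))$. The function $f$ is continuous, $f\leqslant1$ because $p\in D$, and $f(1)\geqslant f(0)=1$. On the other hand,
\[
f''\leqslant(p_0,(K\gamma)'')+\kappa\|(K\gamma)''\|<0\qquad\text{on }(0,1),
\]
so $f(1/2)>1$. This contradiction proves \eqref{eq:contact}.

\medskip\noindent
\emph{Step 3: solutions are combinations of the candidates.}
The set $F=\{v\in B:\langle\eta,v\rangle=1\}$ is weak* compact and convex. Since $\langle\eta,\cdot\rangle\leqslant1$ on $B$, its extreme points are extreme in $B$, so they lie in the finite set $E$. By the Krein--Milman theorem, $F$ is the convex hull of $E$. By \eqref{eq:opt}, a solution $u$ either is zero or satisfies $u/R(u)\in F$. In both cases
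\begin{equation}\label{eq:cone}
u=\sum_{i=1}^nc^iv^i,\qquad\text{where $c^i\geqslant0$, and $c^i=0$ unless $v^i\in E$.}
\end{equation}

\medskip\noindent
\emph{Step 4: the coefficients.}
By linear independence there are $q_1,\dots,q_n\in Y$, independent of $k$, with $(q_j,Ku_0^i)=\delta_{ij}$. Pairing the identity $Ku=y_0+w-\lambda p$ with $q_j$ gives
\begin{equation}\label{eq:linear}
\sum_{i=1}^n(q_j,Kv^i)\,c^i=c_0^j+(q_j,\,w-\lambda p),\qquad j=1,\dots,n.
\end{equation}
This system is the same for all solutions $u$. Its matrix tends to the identity, and its right-hand side tends to $(c_0^j)_j$. For large $k$ it therefore determines the $c^i$, so that $u$ is unique, and $c^i\to c_0^i$. In particular, eventually $|c^i-c_0^i|\leqslant\varepsilon$ and $c^i>0$. Then \eqref{eq:cone} gives $\langle\eta,v^i\rangle=1$, hence $v^i\neq0$, for all $i$. This is a representation \eqref{eq:rep}.

Finally, any representation \eqref{eq:rep} defines a positive measure on $\cB$ with barycenter $u$ and mass $\langle\eta,u\rangle=R(u)$. Any positive measure $\nu$ with this barycenter and mass satisfies $\int(1-\langle\eta,v\rangle)\,d\nu(v)=0$, with a non-negative integrand. So $\nu$ is concentrated on $E=\{v^1,\dots,v^n\}$, and its weights solve \eqref{eq:linear}. Thus $\nu=\sum_ic^i\delta_{v^i}$. As the $U_i$ are disjoint, this proves both remaining uniqueness claims.
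\end{proof}

\begin{rem}
The theorem in \cite{CDG1} also asserts continuity in $(\lambda,w)$, which follows from uniqueness. Let $(\lambda_k,w_k)\to(\lambda,w)$ in $N_{\alpha,\lambda_0}$, with solutions $u_k$ and $u$; we may assume $\lambda_k>0$. Along a subsequence, the coefficients and atoms of $u_k$ converge to some $b^i\geqslant0$ and $z^i\in U_i$. Then $u_k$ converges weak* to $z=\sum_ib^iz^i$, and $R(z)\leqslant\sum_ib^i=\lim R(u_k)$. Now pass to the limit in
\[
\tfrac1{2\lambda_k}\|Ku_k-y_0-w_k\|^2+R(u_k)\leqslant\tfrac1{2\lambda_k}\|Ku-y_0-w_k\|^2+R(u).
\]
If $\lambda=0$, the right-hand side is at most $\alpha^2\lambda_k/2+R(u)$, which also forces $Kz=y_0$. In either case $z$ is a solution, so $z=u$, and $\sum_ib^i=R(u)$. By the last assertion of Theorem \ref{thm:main}, the $b^i$ and $z^i$ are the coefficients and atoms of $u$.
\end{rem}

\begin{rem}\label{rem:isolated}
Read literally, with one $\delta$ for all pairs of points, condition 3) forces each $u_0^i$ to be isolated in $\cB$. Indeed, a curve as in 3) from $u_0^i$ to another point $v\in B_{\varepsilon_0}(u_0^i)$ gives
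\[
1\geqslant\langle\eta_0,\gamma(1/2)\rangle\geqslant\tfrac12\big(1+\langle\eta_0,v\rangle\big)+\delta/8 .
\]
Hence $\langle\eta_0,v\rangle\leqslant1-\delta/4$, and $v$ cannot approach $u_0^i$. Condition 3$'$) does not have this defect, as the next proposition shows.
\end{rem}

\begin{proposition}\label{prop:chart}
Suppose that each non-isolated $u_0^i$ has a neighbourhood in $\cB$ that is the image of an open set of some $\R^m$ under a homeomorphism $\psi$, where $\psi(0)=u_0^i$, the map $K\psi$ is $C^2$, and $\langle\eta_0,\psi(\cdot)\rangle$ has negative definite Hessian at $0$. Then \textup{3$'$)} holds.
\end{proposition}

\begin{proof}
At an isolated atom there is nothing to check for small $\varepsilon_0$. At any other, restrict $\psi$ to a ball $V$ around $0$ on which the Hessian is at most $-\delta I$ and $\|D^2(K\psi)\|\leqslant M$, with $\delta,M>0$. Take $\varepsilon_0$ so small that $B_{\varepsilon_0}(u_0^i)\subset\psi(V)$. For distinct $\theta,\theta+h\in V$, the curve $\gamma(t)=\psi(\theta+th)$ satisfies $(p_0,(K\gamma)'')\leqslant-\delta|h|^2$ and $\|(K\gamma)''\|\leqslant M|h|^2$. So any positive $\kappa<\delta/M$ works.
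\end{proof}

\noindent
We now apply this criterion to the two examples of \cite{CDG2}, on the torus $\T=\R/2\pi\mathbb Z$.

\section{Signal demixing}

Let $X=M(\T)\times\R^N$, $Y=\R^N$ and $\varphi\in C^2(\T;\R^N)$, and set
\[
K(\mu,\zeta)=\int_\T\varphi\,d\mu+\zeta,\qquad R(\mu,\zeta)=\|\mu\|_{TV}+\|\zeta\|_1 .
\]
Here $\cB$ is the disjoint union of the two circles $\{(\pm\delta_x,0):x\in\T\}$ and the $2N$ isolated points $(0,\pm e_k)$; see \cite{Boyer}. Write $\eta_0=(\eta_0^1,\eta_0^2)\in C^2(\T)\times\R^N$. The following is \cite[Theorem 5.3]{CDG2}, with the signs carried by the atoms.

\begin{theorem}
Let $u_0=\sum_{i=1}^nc_0^i(\sigma_i\delta_{x_0^i},0)+\sum_{j=1}^md_0^j(0,\zeta_0^j)$ be a positive combination of atoms whose images under $K$ are linearly independent. Assume \textup{1), 2)} and $\sigma_i(\eta_0^1)''(x_0^i)<0$ for all $i$. Then for small $\varepsilon>0$ there are $\alpha,\lambda_0>0$ such that, for $(\lambda,w)\in N_{\alpha,\lambda_0}$, the solution of \ref{eq:P} is unique and can be written uniquely as
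\[
\sum_{i=1}^nc^i(\sigma_i\delta_{x^i},0)+\sum_{j=1}^md^j(0,\zeta_0^j),
\]
with $x^i,c^i,d^j$ within $\varepsilon$ of $x_0^i,c_0^i,d_0^j$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:chart} applies with $\psi(s)=(\sigma_i\delta_{x_0^i+s},0)$. Now use Theorem \ref{thm:main} with a sufficiently small radius.
\end{proof}

\section{Group BLASSO}

Let $X=M(\T;\R^d)$, $Y=\R^N$ and $(K\mu)_j=\int_\T\varphi_j\cdot d\mu$, with $\varphi_j\in C^2(\T;\R^d)$. Let $R$ be the total variation associated with the Euclidean norm $|\cdot|$. Then $\cB=\{a\delta_x:|a|=1,\ x\in\T\}$, see \cite{Boyer}, and $(a,x)\mapsto a\delta_x$ is a homeomorphism onto $\cB$.

\begin{theorem}\label{thm:group}
Let $u_0=\sum_{i=1}^nc_0^ia_0^i\delta_{x_0^i}$ be a positive combination of atoms whose images under $K$ are linearly independent. Assume \textup{1), 2)} and $(|\eta_0|^2)''(x_0^i)<0$ for all $i$. Then for small $\varepsilon>0$ there are $\alpha,\lambda_0>0$ such that, for $(\lambda,w)\in N_{\alpha,\lambda_0}$, the solution of \ref{eq:P} is unique and can be written uniquely as $\sum_{i=1}^nc^ia^i\delta_{x^i}$, with $|a^i|=1$ and $x^i,a^i,c^i$ within $\varepsilon$ of $x_0^i,a_0^i,c_0^i$.
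\end{theorem}

\begin{proof}
Let $a\delta_x$ be an atom of $u_0$. From $|\eta_0|\leqslant1$ and $a\cdot\eta_0(x)=1$ we get $\eta_0(x)=a$. For small $b\in a^\perp$ and $s\in\R$, put $\psi(b,s)=(\sqrt{1-|b|^2}\,a+b)\,\delta_{x+s}$. The Hessian of $\langle\eta_0,\psi(\cdot)\rangle$ at $0$ is the quadratic form
\[
-|b|^2+2s\,b\cdot\eta_0'(x)+s^2a\cdot\eta_0''(x)=-|b-s\eta_0'(x)|^2+\tfrac12s^2(|\eta_0|^2)''(x),
\]
which is negative definite. We conclude by Proposition \ref{prop:chart} and Theorem \ref{thm:main}.
\end{proof}

\begin{rem}
The curvature condition in Theorem \ref{thm:group} is of the type used in \cite{GP}. In \cite[Theorem 6.2]{CDG2} only $a_0^i\cdot\eta_0''(x_0^i)<0$ is assumed, and this is not sufficient. Take $d=N=2$ and
\[
e(x)=(\cos x,\sin x),\quad g(x)=1-\cos x,\quad\varphi_1=(1-g^2/4)\,e,\quad\varphi_2=g\,e,\quad u_0=e(0)\delta_0 .
\]
Then $y_0=p_0=(1,0)$ and $\eta_0=\varphi_1$. Conditions 1) and 2) hold, and $e(0)\cdot\eta_0''(0)=-1$. Let $w=(0,\alpha\lambda)$, with any $\alpha,\lambda>0$. Both $K$ and $R$ are unchanged if we reflect $\T$ by $x\mapsto-x$ and at the same time change the sign of the second component of $\mu$. A unique solution $ca\delta_x$, with $c>0$ and $(a,x)$ close to $(e(0),0)$, would therefore equal $cu_0$. By \eqref{eq:opt} this gives $p=(1,\alpha)$. But then
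\[
(p,K(e(x)\delta_x))=1+\alpha g(x)-g(x)^2/4>1
\]
for small $x\neq0$, contradicting $p\in D$.
\end{rem}

\end{document}
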